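\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Random codebooks are optimal to within $o(1)$ bits\\ for general continuous memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random codebooks are the usual stand-in for optimal quantizers, but the standard converse bounds leave room for a structured codebook to save a constant number of bits. We show that no such saving is possible for a memoryless source on a compact alphabet with a continuous distortion measure, provided the optimal test channel is unique and has infinitely many distinct rows. A random codebook with $(1+o(1))L$ words then matches the best codebook with $L$ words. No density, smoothness or symmetry is assumed. Under squared error, the result covers every bounded real source with infinite support. The optimal total distortion is given, up to $o(1)$, by one quantile of a conditional pairwise distortion distribution, and the sphere-covering converse is loose by exactly $1-\gamma$ nats, where $\gamma$ is Euler's constant. For finite reproduction alphabets we obtain the $1/N$ term of the distortion redundancy in closed form.
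\end{abstract}

\section{Introduction}
Choosing a bit budget for a quantizer or a learned compressor requires an estimate of the distortion that the budget can buy. Nuzman, Chae, Mestav and Mitra \cite{PDD} propose to read this estimate off the pairwise distortion distribution (PDD),  the law of the distortion between two independent samples; see also \cite{CNJ}. They bound the error of random codebook quantization (RCQ), which serves as a tractable baseline for the optimal quantizer. This leaves a basic question: how much better than a random codebook can a designed one be?

For a memoryless source and $L\approx e^{NR}$ words of length $N$, the least total distortion is $ND(R)+o(N)$ \cite{Berger}. Pilc \cite{Pilc} and Zhang, Yang and Wei \cite{ZYW} found the next term, $\frac12|D'(R)|\log N$, for finite alphabets, and Yang and Zhang \cite{YZ} studied abstract alphabets. Non-asymptotic bounds appear in \cite{KV,EF}. These converses add the probabilities of the distortion balls as if the balls were disjoint, while random balls overlap. So they cannot identify the constant term. The same gap separates Zador's bounds at high resolution \cite{Zador}, and it has a counterpart in channel coding \cite{Moulin,YKE}.

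Closing the gap requires proving that overlap is unavoidable. For Euclidean balls this question goes back to Erd\H{o}s, Few and Rogers \cite{EFR}. The closest published result that we know is due to Hoehner and Kur \cite{HK}. They show that $L\to\infty$ congruent spherical caps of total measure one cover at most $1-e^{-1}+o(1)$ of a high-dimensional sphere, if the caps come in antipodal pairs and $\log L=o(\sqrt N)$.

In this paper we prove the sharp overlap bound at positive rates, for arbitrary codebooks and for general sources and distortion measures (Proposition~\ref{prop:gumbel}). It follows that RCQ is optimal up to $o(1)$ in \emph{total} distortion, and that a conditional form of the PDD determines the optimum to that precision (Theorem~\ref{thm:main}). Theorem~\ref{thm:const} evaluates the constant term for finite reproduction alphabets. For finite source alphabets we only bound the possible gain over RCQ; we do not show that it vanishes.

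The proof exchanges two nearby source letters at random. This preserves the law of the source and moves all the distortions at once, and we compare it with moving them independently. We borrow Stein's exchangeable pairs \cite{Stein} and the comparison method of Slepian \cite{Slepian}, in a smooth form like that of \cite{Chat}. Lemma~\ref{lem:pos} is an analogue of Talagrand's positivity principle \cite{Tal}. The idea that stationarity forces Poisson statistics comes from independent particle systems \cite{Liggett,RA}. Here the particles are codewords, and their dependence is chosen by the code designer.

\section{Background}
Let $\sX,\sY$ be compact metric spaces, let $P$ be a distribution with support $\sX$, and let $\rho:\sX\times\sY\to[0,\rho_{\max}]$ be continuous. Logarithms are natural. The distortion-rate function is
\[
D(R)=\min\{\E\rho(X_1,Y): X_1\sim P,\ I(X_1;Y)\le R\}.
\]
We fix $R$, write $D=D(R)$, and assume throughout:
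\begin{quote}
(A) $R>0$, $D>\E\min_y\rho(X_1,y)$, and the minimizing joint law $\Pi$ is unique.
\end{quote}
We use the following standard facts \cite{Berger,Csiszar}. Under the first two conditions in (A), the convex function $D(\cdot)$ has a supporting line at $R$ of slope $-1/\beta$, with $0<\beta<\infty$. Put $Z_q(x)=\int e^{-\beta\rho(x,y)}q(dy)$. Every minimizer has mutual information $R$, its output law $Q^*$ maximizes $q\mapsto\int\log Z_q\,dP$, and its test channel is
\begin{equation}\label{eq:gibbs}
W(dy|x)=e^{-\beta\rho(x,y)}Q^*(dy)/Z(x),\qquad Z=Z_{Q^*}.
\end{equation}

Let $X\sim P^N$ and $\rho_N(x,c)=\sum_{l=1}^N\rho(x_l,c_l)$, and let $L=L_N$ satisfy $N^{-1}\log L\to R$. A codebook $\sC\subset\sY^N$ has mean distortion $\mu(\sC)=\E\min_{c\in\sC}\rho_N(X,c)$. The optimum over codebooks with $L$ words is $\mu_L^*$. These quantities are not divided by $N$.

\section{PDD-based converse}
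The PDD of \cite{PDD} compares two source samples. We condition on the first sample and let the law of the second be free.

\begin{definition}[Conditional PDD]
For a distribution $Q$ on $\sY^N$, put
\[
F_Q(r|x)=Q\{c:\rho_N(x,c)\le r\},\qquad r_Q(x)=\inf\{r:F_Q(r|x)\ge 1/L\}.
\]
\end{definition}
A codebook of $L$ independent draws from $Q$ has expected distortion $\mu_L(Q)=\E\int_0^\infty(1-F_Q(r|X))^L\,dr$. Define
\[
\mu_L^{\rm rc}=\inf_Q\mu_L(Q),\qquad
\mu_L^{\rm sc}=\inf_Q\E\int_0^\infty\big(1-LF_Q(r|X)\big)_+dr,\qquad
\mu_L^{\rm pdd}=\inf_{Q\text{ exchangeable}}\E\, r_Q(X).
\]
Taking $Q$ uniform on a codebook gives the sphere-covering converse $\mu_L^{\rm sc}\le\mu_L^*$; compare \cite{EF}. Clearly $\mu_L^*\le\mu_L^{\rm rc}$.

\begin{definition}[Granularity]
Let $\Delta(x,x')$ be the maximum minus the minimum of $y\mapsto\rho(x,y)-\rho(x',y)$. The granularity is
\[
\delta=\inf\{\beta\Delta(x,x'): W(\cdot|x)\ne W(\cdot|x')\}.
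\]
\end{definition}
If $W$ has infinitely many distinct rows $W(\cdot|x)$, compactness gives arbitrarily close letters with different rows, and so $\delta=0$. This holds whenever $\sX$ is connected, because $x\mapsto W(\cdot|x)$ is continuous and non-constant.

\begin{theorem}\label{thm:main}
Assume (A). If $\delta=0$, then as $N\to\infty$,
\begin{equation}\label{eq:main}
\mu_L^*=\mu_L^{\rm rc}+o(1)=\mu_L^{\rm pdd}-\frac{\gamma}{\beta}+o(1)=\mu_L^{\rm sc}+\frac{1-\gamma}{\beta}+o(1),
\end{equation}
and for each $a>1$ we have $\mu^{\rm rc}_{\lceil aL\rceil}<\mu_L^*$ for all large $N$. More generally, if $\delta<1/2$, then $\limsup_N\beta(\mu_L^{\rm rc}-\mu_L^*)\le C\delta^{1/5}$, where $C$ is an absolute constant.
\end{theorem}

The proof occupies the next three subsections. In them, $C$ denotes absolute constants, $\eps\in(\delta,1/2]$ is fixed, and $\omega=e^{-\sqrt N}$.

\subsection{Connection between PDD and types}
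Write $d_c=d_c(X)=\beta\rho_N(X,c)$. Let $T$ be the empirical distribution (type) of $X$, and let $\hat\Pi_c$ be the joint type of $(X,c)$. Under the conditional law $\PP_T$ given $T$, the vector $X$ is a uniformly random rearrangement of a fixed sequence. Spaces of distributions carry the weak topology.

Let $M$ be a measure of total mass $L$ on $\sY^N$. It will be either $LQ$ or the counting measure of a codebook. Let $M^+$ be $M$ plus $N$ times the counting measure of the small codebook $\sC_0$ chosen below. Its mass $L^+$ lies between $L$ and $L(1+1/N)$. Put
\[
\Lambda(t)=\int\PP_T[d_c\le t]\,M^+(dc),\qquad \tau=\inf\{t:\Lambda(t)\ge1\}\in[0,\beta N\rho_{\max}].
\]
Let $Q^+$ be the law of a draw from $M^+/L^+$ with its coordinates permuted uniformly at random. Then
\begin{equation}\label{eq:sym}
\Lambda(t)=L^+F_{Q^+}(t/\beta\,|X).
\end{equation}

\begin{lemma}\label{lem:types}
There are levels $t_N=\beta ND+o(N)$ with $t_N\ge\beta ND+N^{2/3}$, codebooks $\sC_0$ with at most $L/N^2$ words, and neighborhoods $\sU_N,\sV_N$ shrinking to $\Pi,P$, such that for every $M$, with probability $1-O(\omega)$,
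\begin{equation}\label{eq:good}
T\in\sV_N,\qquad \Lambda(t_N)\ge N/2,\qquad
\int\PP_T\big[d_c\le t_N+\sqrt N,\ \hat\Pi_c\notin\sU_N\big]M^+(dc)\le\omega^3 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\kappa>0$. By Shannon's theorem and the continuity of $D(\cdot)$ at $R$, for large $N$ some codebook with at most $L/N^2$ words has mean distortion at most $N(D+\kappa/2)$. By the bounded differences inequality, its distortion exceeds $N(D+\kappa)$ with exponentially small probability. Letting $\kappa\to0$ slowly gives $t_N$ and $\sC_0$ with $\PP[\min_{\sC_0}d_c>t_N]\le\omega$. Since $\Lambda(t_N)\ge N\,\PP_T[\min_{\sC_0}d_c\le t_N]$, Markov's inequality gives the second condition.

Now fix an open neighborhood $\sU$ of $\Pi$. Consider the compact set of joint laws $\Theta\notin\sU$ with first marginal $P$ and $\int\rho\,d\Theta\le D$. By uniqueness, each has mutual information larger than $R$. The Donsker--Varadhan formula then gives a continuous $g$ with $\int g\,d\Theta-\log\int e^g\,d(P\otimes\Theta_Y)>R$. Subtracting $\log\int e^{g(x,y)}P(dx)$ from $g$ and using Jensen's inequality, we may assume
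\[
\int e^{g(x,y)}P(dx)=1\ \text{ for all }y,\qquad \int g\,d\Theta>R .
\]
By compactness there are finitely many such functions, a number $\kappa>0$, and an arbitrarily small closed neighborhood $\sV$ of $P$ with the following property. Every $\Theta\notin\sU$ with first marginal in $\sV$ and $\int\rho\,d\Theta\le D+\kappa$ has $\int g\,d\Theta>R+\kappa$ for one of them. Since $\E\exp\sum_lg(X_l,c_l)=1$, we get, uniformly in $c$,
\[
\PP\big[T\in\sV,\ \rho_N(X,c)\le N(D+\kappa),\ \hat\Pi_c\notin\sU\big]=O(e^{-N(R+\kappa)}).
\]
For large $N$ this is at most $\omega^4/L^+$, while $\PP[T\notin\sV]\le\omega$ and $t_N+\sqrt N\le\beta N(D+\kappa)$. Let $\sU$ and $\sV$ shrink slowly, and apply Markov's inequality.
\end{proof}

Call $T$ \emph{good} if \eqref{eq:good} holds. Other types contribute $O(N\omega)=o(1)$ to any expected distortion. Until the proof of Theorem~\ref{thm:main}, limits are taken along arbitrary sequences of measures $M$ and good types $T$, so they are uniform in both.

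\subsection{Growth of the PDD}
Let $w=(1-\beta\Delta/\eps)_+$. A \emph{swap} chooses positions $l,l'$ independently and uniformly, and exchanges $X_l$ and $X_{l'}$ with probability $w(X_l,X_{l'})$. Call the result $X'$. Since $w$ is symmetric, $(X,X')$ and $(X',X)$ have the same law under $\PP_T$. The jump $\xi_c=d_c(X')-d_c(X)$ satisfies $|\xi_c|\le\eps$ for every $c$.

The law of $\xi_c$ given $X$ is obtained as follows. Draw $(x,y)$ and $(x',y')$ independently from $\hat\Pi_c$. With probability $w(x,x')$ output
\begin{equation}\label{eq:xi}
\xi=\beta\big[\rho(x',y)+\rho(x,y')-\rho(x,y)-\rho(x',y')\big],
\end{equation}
and otherwise output $0$. This law is continuous in $\hat\Pi_c$. On $\{\hat\Pi_c\in\sU_N\}$ it therefore converges uniformly to the law $\nu$ obtained from $\Pi$.

By \eqref{eq:gibbs}, exchanging $x$ and $x'$ multiplies the density of $\Pi\otimes\Pi$ with respect to $(P\otimes Q^*)^{\otimes2}$ by $e^{-\xi}$, and it changes the sign of $\xi$. Thus
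\begin{equation}\label{eq:balance}
\int h(-\xi)\,d\nu=\int h(\xi)e^{-\xi}\,d\nu\ \text{ for bounded } h;\qquad\text{in particular }\int e^{-\xi}d\nu=1 .
\end{equation}
Since $\eps>\delta$, there are $x,x'$ with $w(x,x')>0$ and different rows. For them, \eqref{eq:xi} is nonzero for some $y,y'$ in the support of $Q^*$. The support of $\Pi$ is $\sX\times\operatorname{supp}Q^*$, so by continuity
\[
v:=\int\xi^2\,d\nu>0 .
\]

\begin{lemma}\label{lem:growth}
Fix $\zeta\in(0,1)$. For large $N$, all $u\ge0$ and all $t$ with $t+u\le t_N+\sqrt N/2$,
\[
\Lambda(t)\le e^{\eps-(1-\zeta)u}\Lambda(t+u)+\omega,\qquad
\Lambda(t+u)\le e^{2\eps+(1+\zeta)u}\big(\Lambda(t)+\omega\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:balance} and $v>0$, the support of $\nu$ contains some $a\in(0,\eps]$. Take a small $\theta>0$ and a continuous $h\ge0$ supported in $[a-\theta,a+\theta]$ with $h(a)>0$. Then $p=\int h\,d\nu>0$, and $p'=\int h(-\xi)\,d\nu$ lies between $pe^{-a-\theta}$ and $pe^{-a+\theta}$. Exchangeability gives
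\[
\E_T\big[1\{d_c(X)\le t\}\,h(\xi_c)\big]=\E_T\big[1\{d_c(X')\le t\}\,h(-\xi_c)\big].
\]
Where $h(-\xi_c)>0$, the indicator on the right lies between $1\{d_c(X)\le t+a-\theta\}$ and $1\{d_c(X)\le t+a+\theta\}$. Condition on $X$, integrate against $M^+$ and use \eqref{eq:good}. For large $N$ and $t\le t_N+\sqrt N-1$ this gives
\[
\Lambda(t)\le e^{-a+2\theta}\Lambda(t+a+\theta)+\omega^2,\qquad
\Lambda(t+a-\theta)\le e^{a+2\theta}\Lambda(t)+\omega^2 .
\]
Iterate the first inequality $\lfloor u/(a+\theta)\rfloor$ times and the second $\lceil u/(a-\theta)\rceil$ times. The errors form geometric series, and the claim follows when $\theta$ is small in terms of $a$ and $\zeta$.
\end{proof}

We have $\tau\le t_N$ and $\Lambda(\tau-)\le1\le\Lambda(\tau)$. Since $\zeta$ is arbitrary, for each fixed $u\in\Real$,
\begin{equation}\label{eq:scale}
e^{u-2\eps}-o(1)\le\Lambda(\tau+u)\le e^{u+2\eps}+o(1).
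\end{equation}
Taking $\zeta=1/2$ and using $\Lambda(t_N)\ge N/2$, we also have, for large $N$ and all $u>0$,
\begin{equation}\label{eq:tails}
\Lambda(\tau-u)\le2e^{-u/2}+\omega,\qquad \Lambda(\tau+u)\ge\tfrac12\min(e^{u/2},N).
\end{equation}

\subsection{Connection between PDD and arbitrary codebooks}
Let $M$ now be the counting measure of a codebook, and list the atoms $c_j$ of $M^+$ with multiplicity. Fix $u\in\Real$ and put
\[
\lambda=e^u,\qquad s=\tau+u,\qquad z_j=d_{c_j}-s,\qquad \xi_j=\xi_{c_j}.
\]
For a constant $B>0$ let $\sJ=\sJ(X)=\{j:z_j\le B\}$. By \eqref{eq:scale}, $\E_T|\sJ|=O(1)$. By \eqref{eq:good}, with probability $1-o(1)$ every $j\in\sJ$ has $\hat\Pi_{c_j}\in\sU_N$. For every bounded nonincreasing $\psi\ge0$, integrating \eqref{eq:scale} gives
\begin{equation}\label{eq:mean}
\limsup_N\ \E_T\sum_{j\in\sJ}\psi(z_j)\le e^{2\eps}\lambda\int\psi(z)e^z\,dz .
\end{equation}

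The next lemma says that codewords competing for the same source vector cannot be noticeably negatively correlated, however the codebook was designed.

\begin{lemma}\label{lem:pos}
With $\PP_T$-probability $1-o(1)$, all $i,j\in\sJ$ satisfy $\Cov(\xi_i,\xi_j|X)\ge-C\eps v$.
\end{lemma}
\begin{proof}
Let $g_{ij}(X)=\E[e^{-\xi_i-\xi_j}|X]$ and $\alpha=\eps v$. Let $\mathcal B$ be the set of $x$ for which $g_{ij}(x)\le1-2\alpha$ for some $i,j\in\sJ(x)$. We first show that $\PP_T[X\in\mathcal B]\to0$.

Fix $n$ and apply $n$ successive swaps, obtaining a stationary chain $X^0,\dots,X^n$. The function $g_{ij}$ averages bounded terms over $N^2$ pairs of positions, so one swap changes it by $O(1/N)$. If $(i,j)$ witnesses $X^n\in\mathcal B$ and $N$ is large, then
\[
z_i(X^0),\,z_j(X^0)\le B+n\eps,\qquad g_{ij}(X^0)\le1-3\alpha/2 .
\]
For any pair with these properties at $X^0$, we have $g_{ij}\le1-\alpha$ along every path of $n$ swaps. Markov's inequality gives
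\[
\PP\big[z_i(X^n)+z_j(X^n)\le2B\,\big|\,X^0\big]\le e^{2B}(1-\alpha)^ne^{-z_i(X^0)-z_j(X^0)} .
\]
Summing over these pairs,
\[
\PP[X^n\in\mathcal B\,|\,X^0]\le e^{2B}(1-\alpha)^nS_n^2,\qquad S_n=\sum_{j:\,z_j(X^0)\le B+n\eps}e^{-z_j(X^0)} .
\]
By \eqref{eq:scale}, some $z_j$ is at most $-n$ with probability at most $C\lambda e^{-n}+o(1)$. Each unit interval above $-n$ contributes at most $C\lambda+o(1)$ to $\E_TS_n$. Splitting according to whether $S_n\le n^2$, we obtain
\[
\limsup_N\PP_T[X\in\mathcal B]\le e^{2B}(1-\alpha)^nn^4+C\lambda\big(e^{-n}+(n+B)/n^2\big).
\]
The right side tends to $0$ as $n\to\infty$.

Suppose now that $X\notin\mathcal B$ and that all words in $\sJ$ have joint type in $\sU_N$. For $j\in\sJ$, \eqref{eq:balance} gives $\E[e^{-\xi_j}|X]=1+o(1)$. Also $\E[\xi_j^2|X]=v+o(1)$, and hence $|\E[\xi_j|X]|\le v+o(1)$. Therefore
\[
\E\big[(1-e^{-\xi_i})(1-e^{-\xi_j})\,\big|\,X\big]\ge-2\eps v-o(1).
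\]
The product inside differs from $\xi_i\xi_j$ by at most $C\eps|\xi_i\xi_j|$. Since $v^2\le\eps v$, the lemma follows.
\end{proof}

For a random codebook, the probability that no word has distortion below a given level is about $e^{-\lambda}$, where $\lambda$ is the expected number of such words. We now show that no codebook does noticeably better.

\begin{proposition}\label{prop:gumbel}
For every sequence of codebooks and good types,
\[
\liminf_N\ \PP_T\big[\min_jd_{c_j}>\tau+u\big]\ge e^{-\lambda}-C\lambda\,\eps^{1/4}\log(1/\eps),\qquad\lambda=e^u .
\]
\end{proposition}
\begin{proof}
Put $\eta=\eps^{1/4}/2$ and $m=\lceil8v^{-1}\log(1/\eps)\rceil$. For $0\le n\le m$ define
\[
\phi_0(z)=\frac1{1+e^{z/\eta}},\qquad \phi_{n+1}(z)=\int\phi_n(z+\xi)\,\nu(d\xi),\qquad
\Phi_n=\E_T\prod_{j\in\sJ}\big(1-\phi_n(z_j)\big).
\]
Each $\phi_n$ is decreasing with values in $(0,1)$, and
\begin{equation}\label{eq:der}
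\phi_n(z)\le e^{-(z-n\eps)/\eta},\qquad |\phi_n^{(r)}|\le\eta^{-r}\phi_n\quad(r=1,2,3).
\end{equation}
These hold for $n=0$ by direct computation and pass to $n+1$ by averaging. In this proof, $\mathrm{err}$ denotes a term that vanishes when first $N\to\infty$ and then $B\to\infty$.

\emph{Step 1: the first term.} If some $z_j\le0$, the product defining $\Phi_0$ is at most $e^{z_j/\eta}$. By \eqref{eq:scale},
\[
\E_T\sum_{z_j\le0}e^{z_j/\eta}=\int_0^\infty\big(\Lambda(s)-\Lambda(s-z)\big)e^{-z/\eta}\frac{dz}\eta\le C\lambda(\eps+\eta)+o(1).
\]
So $\Phi_0\le\PP_T[\min_jz_j>0]+C\lambda\eta+\mathrm{err}$.

\emph{Step 2: the last term.} By \eqref{eq:balance}, for every $n$,
\begin{equation}\label{eq:mass}
\int\phi_n(z)e^zdz=\int\phi_0(z)e^zdz=\frac{\pi\eta}{\sin\pi\eta}\le1+C\eta .
\end{equation}
Let $\varrho=\int e^{-\xi/2}d\nu$. Then $1-\varrho=\frac12\int(1-e^{-\xi/2})^2d\nu\ge v/16$, so $\varrho^{2m}\le\eps$. From $\phi_0(z)\le e^{-z/2}$ we get $\phi_m(z)\le\varrho^me^{-z/2}$, and therefore
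\[
\int\phi_m^2e^zdz\le\varrho^m\int\phi_me^{z/2}dz=\varrho^{2m}\int\phi_0e^{z/2}dz\le C\eps .
\]
For $p_j\in[0,1]$ we have $\prod(1-p_j)\ge e^{-\sum p_j}-\sum p_j^2$. Jensen's inequality, \eqref{eq:mean} and \eqref{eq:mass} now give $\Phi_m\ge e^{-\lambda}-C\lambda\eta-\mathrm{err}$.

\emph{Step 3: one step of the comparison.} Fix $n<m$. Given $X$, put
\[
f(y)=\prod_{j\in\sJ(X)}\big(1-\phi_n(z_j+y_j)\big),\qquad y\in[-\eps,\eps]^{\sJ}.
\]
Let $\xi=(\xi_j)_{j\in\sJ}$ be the jumps under one common swap. Given $X$, let $\tilde\xi$ have independent coordinates with the same marginals as $\xi$.

Since $X'$ has the law of $X$, we may evaluate $\Phi_n$ at $X'$. An index in exactly one of $\sJ(X)$ and $\sJ(X')$ has $z_j(X)\le B+\eps$ and $z_j(X')\ge B-\eps$. Hence
\[
|\Phi_n-\E_Tf(\xi)|\le\Lambda(s+B+\eps)\,\phi_n(B-\eps)=\mathrm{err},
\]
by \eqref{eq:scale}, \eqref{eq:der} and $\eta<1$. On the other hand, $\E[\phi_n(z_j+\xi_j)|X]=\phi_{n+1}(z_j)+o(1)$ uniformly over words with joint type in $\sU_N$, because $\phi_n$ is Lipschitz. As $\E_T|\sJ|=O(1)$, this gives $\E_Tf(\tilde\xi)=\Phi_{n+1}+\mathrm{err}$.

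Expand $f$ about $0$. The linear terms and the diagonal quadratic terms have the same conditional mean under $\xi$ and $\tilde\xi$. Thus
\begin{equation}\label{eq:taylor}
\E[f(\tilde\xi)-f(\xi)|X]\le-\frac12\sum_{i\ne j}\Cov(\xi_i,\xi_j|X)\,\partial_{ij}f(0)
+\frac\eps3\max_{j\in\sJ}\E[\xi_j^2|X]\sum_{i,j,l}\sup_y|\partial_{ijl}f(y)| .
\end{equation}
For $i\ne j$, the derivative $\partial_{ij}f(0)$ is $\phi_n'(z_i)\phi_n'(z_j)$ times nonnegative factors, so it is nonnegative.

Let $S=\sum_{j\in\sJ}\phi_n(z_j)$. By \eqref{eq:der} and $\eps/\eta\le2$, each $\phi_n(z_j+y_j)$ is within a factor $e^2$ of $\phi_n(z_j)$. In any derivative of order at most three, the undifferentiated factors therefore have product at most $\exp(3-S/e^2)$. It follows that
\[
\sum_{i\ne j}\partial_{ij}f(0)+\sum_{i,j,l}\sup_y|\partial_{ijl}f(y)|\le C\eta^{-3}(S+S^2+S^3)e^{-S/e^2}\le C\eta^{-3}S .
\]
With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:pos} holds and the maximum in \eqref{eq:taylor} is at most $2v$. The right side of \eqref{eq:taylor} is then at most $C\eps v\eta^{-3}S$. The left side is always at most $1$, and $\E_TS\le C\lambda+o(1)$ by \eqref{eq:mean} and \eqref{eq:mass}. So
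\[
\Phi_{n+1}\le\Phi_n+C\lambda\,\eps v\,\eta^{-3}+\mathrm{err}.
\]

Sum this over $n<m$. Since $mv\le C\log(1/\eps)$, the dependence on $v$ cancels, and $\Phi_m\le\Phi_0+C\lambda\eps^{1/4}\log(1/\eps)+\mathrm{err}$. Steps 1 and 2 complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau^*=\inf_M\E\tau$. We integrate over levels $t=\tau+u$ in $[0,\beta N\rho_{\max}]$. In each integral below, \eqref{eq:tails} supplies an integrable dominating function of $u$, up to a total error $o(1)$. We use
\[
\int_\Real\big(e^{-ae^u}-1\{u<0\}\big)du=-\gamma-\log a,\qquad
\int_\Real\big((1-e^u)_+-1\{u<0\}\big)du=-1 .
\]

\emph{Converse.} Take $M$ from an optimal codebook and let $V(t)=\PP_T[\min_jd_{c_j}>t]$, so that $V\ge(1-\Lambda)_+$. Adding $\sC_0$ cannot increase the distortion, so $\beta\mu_L^*\ge\E\int_0^\infty V(t)\,dt$. For good types, Proposition~\ref{prop:gumbel} and Fatou's lemma give
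\[
\int_0^\infty V(t)\,dt\ge\tau-\gamma-\int_\Real\min\big(e^{-e^u},\,Ce^u\eps^{1/4}\log(1/\eps)\big)du-o(1).
\]
Splitting at $e^u=\log(1/\eps)$ bounds the last integral by $C\eps^{1/5}$. Thus
\begin{equation}\label{eq:conv}
\beta\mu_L^*\ge\tau^*-\gamma-C\eps^{1/5}-o(1).
\end{equation}

\emph{Random codebooks.} Let $a\ge1$, take any $M$, and draw $\lceil aL\rceil$ words from $Q^+$. By \eqref{eq:sym}, given $X$ they all miss level $t$ with probability at most $\exp(-aL\Lambda(t)/L^+)$. By \eqref{eq:scale},
\begin{equation}\label{eq:ach}
\beta\mu^{\rm rc}_{\lceil aL\rceil}\le\tau^*-\gamma-\log a+2\eps+o(1).
\end{equation}
Taking $a=1$ and $\eps\downarrow\delta$ proves the last assertion of the theorem.

Suppose $\delta=0$. Then $\eps$ is arbitrary, while $\tau$ does not depend on it. So \eqref{eq:conv} and \eqref{eq:ach} show that $\beta\mu_L^*$ and $\beta\mu_L^{\rm rc}$ both equal $\tau^*-\gamma+o(1)$, and they prove the assertion about $a>1$. Also, \eqref{eq:scale} becomes $\Lambda(\tau+u)\to e^u$.

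For any $Q$, take $M=LQ$. Then $\E_T[LF_Q(t/\beta|X)]\le\Lambda(t)$, and Jensen's inequality gives $\beta\mu_L^{\rm sc}\ge\tau^*-1-o(1)$. If $Q$ is exchangeable, then $LF_Q(t/\beta|X)\le\Lambda(t)$, so $\beta\mu_L^{\rm pdd}\ge\tau^*$. By \eqref{eq:sym}, the distributions $Q^+$ attain both bounds up to $o(1)$. This proves \eqref{eq:main}.
\end{proof}

\noindent\textbf{Remark.} When $\delta=0$, the proof shows how to imitate a given codebook. After adding the negligible words of $\sC_0$, sample its words with replacement and permute the coordinates of each sample independently. This keeps only the histogram of codeword types, and it costs $o(1)$ in total distortion.

\subsection{Additional analysis}
For squared error, the hypotheses of Theorem~\ref{thm:main} hold automatically.

\begin{corollary}[Squared error]\label{cor:mse}
Let $P$ be a distribution on $\Real$ whose support is bounded and infinite, let $\rho(x,y)=(x-y)^2$, and allow arbitrary real codewords. Then \eqref{eq:main} holds for every $0<R<H(P)$, where $H(P)=\infty$ unless $P$ is discrete.
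\end{corollary}
\begin{proof}
Projecting onto the convex hull of the support reduces distortion, so we take $\sY$ to be this hull. Since $R<H(P)$, we have $D>0$. By strict concavity of the logarithm, any two maximizers of $\int\log Z_q\,dP$ give the same $Z_q$ on the support. These functions are entire and the support has an accumulation point, so they agree everywhere. Gaussian convolution is injective, so $Q^*$ and $\Pi$ are unique. Since $R>0$, $Q^*$ is not a point mass, and \eqref{eq:gibbs} gives different rows to different letters. Hence $\delta=0$.
\end{proof}
This includes the uniform law, the Cantor distribution and discrete-continuous mixtures.

We next evaluate the constant term when $\sY=\{0,\dots,k\}$. Assume that $Q^*$ has full support and that the functions $e^{-\beta\rho(\cdot,y)}$ are linearly independent on $\sX$. Put
\[
\imath(x,y)=\log\frac{W(y|x)}{Q^*(y)},\qquad e(y)=(1\{y=1\},\dots,1\{y=k\}),\qquad A(x,y)=(e(y),\imath(x,y)).
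\]
For $(X_1,Y)\sim\Pi$, let $\Gamma=\E\Cov(A|X_1)$ and $\Gamma_0=\Cov\, e(Y)$. Let $G=(U,J)\in\Real^k\times\Real$ be a centered Gaussian vector with the covariance of $\E[A|X_1]$. Write $\varphi_\Gamma$ for the $\mathcal N(0,\Gamma)$ density. For $z\in\Real^k$ define, by completing the square,
\[
K(z,G)=\frac{\varphi_\Gamma((z,0)-G)}{\varphi_{\Gamma_0}(z)}=\exp\Big(-b(G)-\tfrac12(z-\hat z)^{\top}H(z-\hat z)\Big),
\]
where $\hat z$ is linear in $G$ and $b$ is quadratic. The proof below shows that $\Gamma$ and $H$ are positive definite.

\begin{theorem}[Constant term]\label{thm:const}
In this setting assume (A) and $\delta=0$, and let $L=\lceil e^{NR}\rceil$. Then
\[
\mu_L^*=ND+\frac1\beta\Big(\frac12\log N+c^*-\gamma\Big)+o(1),\qquad
c^*=\E\, b(G)+\frac12\sum_{i=1}^k\big(\min(\lambda_i,1)+\log\max(\lambda_i,1)\big),
\]
where $\lambda_1,\dots,\lambda_k$ are the eigenvalues of $H\Cov(\hat z)$. If $\E\Cov(e(Y),\imath\,|X_1)=0$, then
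\begin{equation}\label{eq:simple}
c^*=\frac12\log(2\pi\sigma_1^2)+\frac{\sigma_2^2}{2\sigma_1^2},\qquad \sigma_1^2=\E\Var(\imath|X_1),\quad\sigma_2^2=\Var\E[\imath|X_1].
\end{equation}
\end{theorem}
\begin{proof}
Here the constants $C,\kappa>0$ may depend on the source. We must show that $\tau^*=\beta ND+\frac12\log N+c^*+o(1)$. Put
\[
G_N=(U_N,J_N)=\frac1{\sqrt N}\sum_l\big(\E[A|X_l]-\E A\big),\qquad t_0=-\sum_l\log Z(X_l)-NR+\tfrac12\log N .
\]
Then $\E t_0=\beta ND+\frac12\log N$, and $G_N$ converges in law to $G$ with bounded fourth moments. We work on the event $\mathcal E$ that $T$ is good, $|G_N|\le\log N$ and $t_0\le t_N$. By Lemma~\ref{lem:types} and Hoeffding's inequality, its complement has probability $o(1/N)$.

\emph{Step 1: a local limit theorem.} Let $W'$ be channels converging uniformly to $W$. Given $X$, draw $c_l\sim W'(\cdot|X_l)$ independently and let $S=\sum_lA(X_l,c_l)$. We claim that for each $h>0$, uniformly in $(n,a)\in\mathbb Z^k\times\Real$,
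\begin{equation}\label{eq:llt}
N^{(k+1)/2}\,\PP\big[S\in\{n\}\times[a,a+h]\,\big|X\big]=h\,\varphi_\Gamma\Big(\frac{(n,a)-\E[S|X]}{\sqrt N}\Big)+o(1).
\end{equation}
Suppose that $\theta\in[-\pi,\pi]^k\times\Real$ and that $\langle\theta,A(x,y)-A(x,y')\rangle\in2\pi\mathbb Z$ for all $x,y,y'$. Subtracting these relations for two letters $x,x'$ gives $\theta_{k+1}\xi\in2\pi\mathbb Z$, with $\xi$ as in \eqref{eq:xi}. Since $\delta=0$, $\xi$ takes arbitrarily small nonzero values. So $\theta_{k+1}=0$, and then $\theta=0$. The same argument shows that $\Gamma$ is positive definite.

As $T\to P$ and $W'\to W$, it follows that the characteristic function of $S$ has modulus at most $e^{-\kappa N|\theta|^2}$ on each compact subset of $[-\pi,\pi]^k\times\Real$, with $\kappa$ depending on the subset. That of $(S-\E[S|X])/\sqrt N$ converges to the characteristic function of $\mathcal N(0,\Gamma)$. Fourier inversion and dominated convergence give \eqref{eq:llt} with the interval replaced by any integrable function whose Fourier transform has compact support. Approximating the interval from above and below gives the claim, as in \cite{Stone}.

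\emph{Step 2: one codeword type.} Index a type $q$ by $z=\sqrt N(q(y)-Q^*(y))_{y=1}^k$. Let $K_N(z)$ be $L$ times the fraction of words $c$ of type $q$ with $d_c\le t_0$. Let $W_q(y|x)=q(y)e^{-\beta\rho(x,y)}/Z_q(x)$. A change of measure gives
\begin{equation}\label{eq:KN}
K_N(z)=\frac L{e^{NR}}\prod_l\frac{Z_q(X_l)}{Z(X_l)}\cdot
\frac{\sqrt N\,\E_{W_q}\big[e^{d_c-t_0};\ d_c\le t_0,\ c\text{ has type }q\,\big|X\big]}{q^N[c\text{ has type }q]} .
\end{equation}
The same identity holds with $Z,W,(Q^*)^N$ in place of $Z_q,W_q,q^N$. Note that $t_0-d_c=S_{k+1}-a_0$, where $a_0=NR-\frac12\log N$. The second form of the identity, \eqref{eq:llt} and Stirling's formula give
\begin{equation}\label{eq:Klim}
K_N(z)=K(z,G_N)+o(1)\quad\text{uniformly for bounded }z\text{ and }G_N .
\end{equation}

Write $Z_q/Z=1+g$, where $g(x)=\sum_y(q(y)-Q^*(y))W(y|x)/Q^*(y)$. This function is bounded, so $\log(1+g)\le g-\kappa g^2$. We have $\sum_lg(X_l)\le C|z||U_N|$, and linear independence gives $\sum_lg(X_l)^2\ge\kappa|z|^2$. The last fraction in \eqref{eq:KN} is $O(1)$ for $|z|\le\log N$, by \eqref{eq:llt}, and it is always at most $(N+1)^{k+1}$. After decreasing $\kappa$, therefore,
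\begin{equation}\label{eq:Kup}
K_N(z)\le C\exp\big(C|G_N|^2-\kappa|z|^2\big)\quad\text{for all types.}
\end{equation}

For codewords with i.i.d.\ letters, the same change of measure gives
\[
LF_{(Q^*)^N}(t_0/\beta|X)\ge e^{-1}\sqrt N\,\PP_W\big[S_{k+1}\in[a_0,a_0+1]\,\big|X\big].
\]
Tilt $W$ by $e^{\theta\imath}$ so that $S_{k+1}$ has mean $a_0$. This requires $\theta=O((|J_N|+1)/\sqrt N)$. By \eqref{eq:llt}, summed over $n$, the tilted probability of this event is at least $\kappa/\sqrt N$. On the event, the density of the original law with respect to the tilted one is at least $e^{-C(1+J_N^2)}$. Hence
\begin{equation}\label{eq:Klow}
LF_{(Q^*)^N}(t_0/\beta|X)\ge\kappa e^{-C|G_N|^2}.
\end{equation}

\emph{Step 3: optimizing the law of the type.} Fix $\alpha\in(0,1)$. Replacing $M$ by $(1-\alpha)M+\alpha L(Q^*)^N$ increases $\E\tau$ by at most $-\log(1-\alpha)+o(1)$, because $\Lambda(\tau+u)\to e^u$. So it suffices to treat $M$ of this form and then let $\alpha\to0$.

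Let $\vartheta_N$ be the law of $z$ under $Q^+$, and put $\ell=\log\Lambda(t_0)=\log\int K_N\,d\vartheta_N+o(1)$. By \eqref{eq:Kup} and \eqref{eq:Klow}, $|\ell|\le C_\alpha(1+|G_N|^2)$ on $\mathcal E$. Thus $\ell\,1_{\mathcal E}$ is uniformly integrable, and $\Lambda(t_0)\ge\sqrt\omega$ on $\mathcal E$ for large $N$. Lemma~\ref{lem:growth}, applied between $t_0$ and $\tau$, gives
\[
|\tau-t_0+\ell|\le\zeta|\tau-t_0|+2\eps+o(1).
\]
As $\zeta$ and $\eps$ are arbitrary, $\E\tau=\E t_0-\E[\ell\,1_{\mathcal E}]+o(1)$.

Every subsequence of $\vartheta_N$ has a further subsequence converging vaguely to a measure $\vartheta$ of mass at most one. Along it, \eqref{eq:Klim} and \eqref{eq:Kup} give $\E[\ell\,1_{\mathcal E}]\to\E\log\int K(z,G)\,\vartheta(dz)$. For every probability law $\vartheta'$, a suitable choice of $M$ yields the limit $\vartheta=(1-\alpha)\vartheta'+\alpha\mathcal N(0,\Gamma_0)$. So the expansion of $\tau^*$ holds with
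\begin{equation}\label{eq:cstar}
c^*=\inf_{\vartheta}\ -\E\log\int K(z,G)\,\vartheta(dz),
\end{equation}
the infimum being over probability laws.

Let $\Gamma_1$ be the upper $k\times k$ block of $\Gamma$. By linear independence, $\Gamma_0-\Gamma_1=\Cov U$ is positive definite. Hence $H\succeq\Gamma_1^{-1}-\Gamma_0^{-1}\succ0$. By the Gibbs variational formula, \eqref{eq:cstar} equals $\E\, b(G)$ plus the infimum of $I(\hat z;z)+\frac12\E(z-\hat z)^\top H(z-\hat z)$ over channels from $\hat z$ to $z$. This is the Gaussian rate-distortion problem \cite{Berger}. Its value is $\sum_i\min_{0<d\le\lambda_i}\frac12(\log(\lambda_i/d)+d)$, where a zero eigenvalue contributes $0$. This is the stated formula.

Finally, suppose that $\Gamma$ is block diagonal. Then $K=\varphi_{\sigma_1^2}(J)\,\varphi_{\Gamma_1}(z-U)/\varphi_{\Gamma_0}(z)$. The ratio has mean one for each $z$. By Jensen's inequality, $\vartheta=\mathcal N(0,\Gamma_0)$ is optimal in \eqref{eq:cstar}, which gives \eqref{eq:simple}.
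\end{proof}

\section{Numerical results}
We evaluate Theorem~\ref{thm:const} for a source uniform on $[-1,1]$, with reproduction letters $\pm\frac12$ and squared error. By symmetry $Q^*$ is uniform and \eqref{eq:simple} applies. With $I(s)=s\tanh s-\log\cosh s$,
\[
R=\E I(\beta X_1),\quad D=\tfrac7{12}-\E[X_1\tanh\beta X_1],\quad
\sigma_1^2=\E\frac{\beta^2X_1^2}{\cosh^2\beta X_1},\quad\sigma_2^2=\Var I(\beta X_1).
\]
At $\beta=2$, Simpson's rule gives $R\approx0.309$ nats, $D\approx0.175$, $\sigma_1^2\approx0.294$, $\sigma_2^2\approx0.041$ and $c^*\approx0.377$. The table lists the limit of each quantity after subtracting $ND+\frac14\log N$.
\begin{center}
\begin{tabular}{cccc}
\hline
Sphere covering $\mu_L^{\rm sc}$ & Optimal $\mu_L^*$ & Random $\mu_L^{\rm rc}$ & PDD quantile $\mu_L^{\rm pdd}$\\
\hline
$-0.31$ & $-0.10$ & $-0.10$ & $0.19$\\
\hline
\end{tabular}
\end{center}
The whole gap between sphere covering and random coding, worth $(1-\gamma)\log_2e\approx0.61$ bits per block, is slack in the converse.

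\section{Conclusions}
For memoryless sources satisfying (A) with zero granularity, the random codebook baseline is exact in the limit: design saves $o(1)$ bits over the entire block. The optimal distortion equals the mean $1/L$-quantile of the conditional PDD, minimized over exchangeable codeword laws, minus $\gamma/\beta$, up to $o(1)$. Unbounded alphabets and sources with memory are not treated here. For finite source alphabets the swaps cannot be made arbitrarily small, and the cubic term in \eqref{eq:taylor} remains. Whether the bound $C\delta^{1/5}$ can then be replaced by zero is not settled by our argument.

\end{document}
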